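# Inapproximability of cooperative item collecting problems in directed bipartite structures

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, the NP-hardness theorem of Karuno and Tanaka for the cooperative item collecting problem (CIC) is sharpened into an inapproximability bound. Assume that NP does not have bounded-error randomized algorithms of quasi-polynomial running time. It is shown that, for every fixed $0<\varepsilon<1/2$, no polynomial time algorithm approximates problem CIC with $m$ items within the factor $m/2^{(\log m)^{1/2+\varepsilon}}$. The bound holds for every weighting of the two signal colors, even with unit profits, unit costs and an enough budget. One may also require that each item has at most $\log m$ signaling players or, alternatively, that each player signals at most two items. The same bound is obtained for the maximum clique problem, where it lowers the exponent $3/4+\varepsilon$ of Khot and Ponnuswami to $1/2+\varepsilon$ under the same assumption.

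**Key words**: Combinatorial optimization, Directed bipartite graphs, Hardness of approximation, Maximum clique, Gowers norms

## 1. Introduction

In this paper, we study how well problem CIC can be approximated. Players send blue or red signals to items, and each player may pay to reverse all of his/her signals. An item yields a profit when its signals have a single color. Karuno and Tanaka (2017) introduced the problem as a generalization of a via minimization model. They proved it NP-hard by a reduction from the knapsack problem, designed greedy heuristics, and left its approximability for future research.

The strongest earlier bounds known to us come from the maximum clique problem, which embeds in problem CIC with one item per vertex (see Lemma 1). Approximation within $m^{1-\varepsilon}$ is NP-hard (Håstad, 1999; Zuckerman, 2007). Finer bounds use the assumption

$$\mathrm{NP}\not\subseteq \mathrm{BPTIME}\big(2^{(\log \nu)^{O(1)}}\big),\tag{1}$$

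where $\nu$ denotes the input size. Building on Khot (2001), Khot and Ponnuswami (2006) excluded the factor $m/2^{(\log m)^{3/4+\varepsilon}}$ under Eq. (1). The exponent $1/2$ is known from lower bounds for particular relaxations: the theta function (Feige, 1997) and, up to lower order terms, the Lasserre hierarchy (Tulsiani, 2009). A separate line of work gives constant ratios for conjunctions of a fixed number of literals, which correspond to items of fixed degree with an enough budget (e.g., see Chan, 2016; Bakshi, 2026).

We prove the exponent $1/2+\varepsilon$ under Eq. (1), for problem CIC and for maximum clique. Note that Eq. (1) is stronger than $\mathrm P\ne\mathrm{NP}$.

Several ingredients come from earlier work. Our test is a hypergraph linearity test, whose connection with Gowers norms is due to Samorodnitsky and Trevisan (2009). As in Khot (2001), it is applied to a linear encoding, which here is a direct sum (see also Chan, 2016). Khot and Ponnuswami (2006) used the sum-check method of Lund et al. (1992) to obtain a very small completeness error. Khot (2006) built homogeneous tests from the minimum distance problem. Khot and Safra (2013) combined a Gowers-type test with Hadamard codes, and games with advice vectors appear in Khot et al. (2017). The last step is the reduction of Feige et al. (1996) with random sampling (Zuckerman, 1996; Bellare et al., 1998).

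The new part is a bound on Gowers norms of any fixed order which decays exponentially in the number of summands. To obtain it, we construct parity checks which detect any prescribed nonzero bit, and combine them through the stationary distribution of a Markov chain.

## 2. Problem Description

### 2.1. Basic Notations and Terminologies

There are $m$ items with profits $p_i>0$, $n$ players with costs $c_j>0$, and a budget $b$. Player $j$ has disjoint sets $B_j$ and $R_j$ of items. Under a reversing vector $x\in\{0,1\}^n$, a player with $x_j=0$ sends blue signals to $B_j$ and red signals to $R_j$. The colors are exchanged when $x_j=1$. Every item and every player takes part in some signal. The vector $x$ is feasible if $\sum_jc_jx_j\le b$.

The *degree* of an item is the number of its signaling players. We call an instance *plain* if all profits and costs are one and $b=n$. Every vector is then feasible.

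### 2.2. Representation of Items by Semi-solutions

Item $i$ receives only blue signals exactly when $x_j=0$ for all $j$ with $i\in B_j$, and $x_j=1$ for all $j$ with $i\in R_j$. This partial assignment is the *blue basic semi-solution* of the item. Conversely, every nonempty partial assignment defines an item.

The *consistency graph* has the items as vertices. Two items are adjacent if their blue basic semi-solutions agree wherever both are defined.

### 2.3. The Objective Function

Let $f_B(x)$ (resp., $f_R(x)$) be the total profit of the items which receive only blue (resp., only red) signals. For $0\le\lambda\le1$, the objective is

$$f(x)=(1-\lambda)f_B(x)+\lambda f_R(x),$$

and $f^*$ is its maximum over feasible vectors. Plain instances with $\lambda=1/2$ form the minimal switching graph problem discussed by Karuno and Tanaka (2017).

An algorithm approximates the problem within a factor $\rho\ge1$ if, with probability at least $2/3$, it returns a feasible $x$ with $f(x)\ge f^*/\rho$. Logarithms are to base two.

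## 3. Complexity Results

Fix $0<\varepsilon<1/2$, and put $\Gamma(m)=2^{(\log m)^{1/2+\varepsilon}}$.

**Theorem 1.** There is a randomized reduction, running in time $2^{(\log\nu)^{O(1)}}$, which maps a 3-CNF formula of sufficiently large size $\nu$ to a plain instance of problem CIC. The number $m$ of items tends to infinity with $\nu$, there are at most $\Gamma(m)$ players, and all degrees are at most $\log m$. Moreover:

(i) If the formula is satisfiable, then with probability at least $2/5$ we have $f^*\ge m/\Gamma(m)$ for all $\lambda$.

(ii) If it is unsatisfiable, then with probability at least $0.98$ we have $f^*\le\Gamma(m)$ for all $\lambda$.

**Proof.** See Appendix, which uses the results of Sections 3 and 4. ☐

We rely on three published results.

**Fact 1** (Cheng and Wan, 2012; see also Dumer et al., 2003). Given a generator matrix of a binary linear code and a positive integer $\Delta$, it is NP-hard to distinguish minimum distance at most $\Delta$ from minimum distance at least $2\Delta$.

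**Fact 2** (Arora et al., 1998). There are absolute constants $\delta_0>0$ and $c_1\ge1$ with the following property. Let $\mathbb F$ be a finite field of size at least $c_1D^3$, let $T:\mathbb F^N\to\mathbb F$, and let $\delta\le\delta_0$. Suppose that for uniform $v,v'\in\mathbb F^N$, the function $\tau\mapsto T(v+\tau v')$ has degree at most $D$ with probability at least $1-\delta$. Then $T$ differs from some polynomial of total degree at most $D$ on at most a $2\delta$ fraction of the points.

**Fact 3** (Raz, 1998; Holenstein, 2009). Suppose that a two-prover one-round game has value at most $1-\delta$, and that the two answers together have $\ell$ bits. Then $N$ independent copies played in parallel are all won with probability at most $\exp(-c_2\delta^3N/\ell)$, where $c_2>0$ is absolute.

Throughout, we set
$$k=\lceil1/\varepsilon\rceil+1,\qquad L=k+4.$$
Constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on $k$, and $\nu$ is sufficiently large in terms of $k$.

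### 3.1. Counterpart Vectors and Cliques

**Lemma 1.** Let $\omega$ be the clique number of the consistency graph of a plain instance. Then $\omega=\max_xf_B(x)$ and $\omega/2\le f^*\le\omega$. Every graph is the consistency graph of a plain instance in which each player signals at most two items.

**Proof.** Partial assignments have a common extension exactly when they are pairwise consistent. This gives the equality. The counterpart $\bar x=\mathbf 1-x$ satisfies $f_R(\bar x)=f_B(x)$, and hence $\max(\lambda,1-\lambda)\,\omega\le f^*\le\omega$.

Given a graph, take its vertices as items and give each a private player. For each nonadjacent pair, add a player who sends opposite colors to the two items. ☐

**Corollary 1.** Assume Eq. (1), and fix $\lambda\in[0,1]$. No randomized polynomial time algorithm approximates any of the following within $m/\Gamma(m)$:

(a) problem CIC on plain instances with degrees at most $\log m$;

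(b) problem CIC on plain instances in which each player signals at most two items;

(c) the maximum clique problem on graphs with $m$ vertices.

**Proof.** Apply Theorem 1 with $\varepsilon/2$, and let $\Gamma'$ be the corresponding function. The case $\lambda=0$ gives the same bounds for $\omega$. By Lemma 1, in each of (a)–(c) a successful reduction produces an optimum of at least $m/(2\Gamma')$ for a satisfiable formula, and at most $\Gamma'$ otherwise.

For large $m$ we have $\Gamma>2\Gamma'^2$. The algorithm would therefore find a value above $\Gamma'$ with probability at least $4/15$ for satisfiable formulas, and at most $0.02$ for the others. Repetition contradicts Eq. (1). ☐

### 3.2. Parity Checks

**Lemma 2.** In randomized quasi-polynomial time, we can construct a binary matrix $G$ with rows indexed by $\{0,1\}^{d+10}$ and columns by $\{0,1\}^d$, where $d=O(\log^2\nu)$. For a satisfiable formula, (Y) below holds with probability at least $0.49$. For an unsatisfiable one, (N) holds with probability at least $0.99$.

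(Y) For some binary vector $\xi$ with $\xi(0)=1$, at most a $1/\nu$ fraction of the entries of $G\xi$ are nonzero.

(N) For every binary vector $\xi\ne0$, at least a quarter of the entries of $G\xi$ are nonzero.

**Proof.** Take the tensor power of exponent $\lceil\log\nu\rceil+7$ of the code in Fact 1. Its length is $2^{O(\log^2\nu)}$. Minimum distance is multiplicative, so for a known integer $\Delta'$ the distance is at most $\Delta'/(128\nu)$ in one case and at least $\Delta'$ in the other. Add repetition codes of length $\Delta'$ as direct summands until the dimension is a power of two, $2^d$. Let $\xi$ denote the coordinates of a codeword in a uniformly random basis.

Each row of $G$ computes the parity of an independent random set of codeword positions, which contains each position independently with probability $1/(2\Delta')$. On a codeword of weight $w$, this parity is one with probability
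$$\tfrac12\big(1-(1-1/\Delta')^w\big).$$

In the unsatisfiable case, this exceeds $0.31$ for every nonzero codeword. Hoeffding's inequality and a union bound over the $2^{2^d}$ codewords give (N).

In the satisfiable case, it is at most $1/(256\nu)$ for a fixed nonzero codeword of minimum weight. This codeword has $\xi(0)=1$ with probability at least $1/2$, and Markov's inequality gives (Y). ☐

From now on $G$ is fixed, and we speak of cases (Y) and (N). Property (N) extends to vectors over any finite field of characteristic two, by expansion in a basis over $\mathbb F_2$.

**Lemma 3.** There are an integer $Q=\lceil(\log\nu)^{c_0}\rceil$ with $c_0\geq1$ absolute, a set $P$ of fewer than $2^Q$ positions, a position $p^*\in P$, and distributions $\mathcal E_p$ $(p\in P)$ on vectors of $\mathbb F_2^P$ of weight at most $Q$, such that the following hold.

(i) In case (Y), some $w\in\mathbb F_2^P$ has $w(p^*)=1$ and $\Pr_{e\sim\mathcal E_p}[\langle w,e\rangle=1]\le1/\nu$ for every $p$.

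(ii) In case (N), every $w$ and $p$ with $w(p)=1$ satisfy $\Pr_{e\sim\mathcal E_p}[\langle w,e\rangle=1]\ge1/Q$.

The distributions are computable in quasi-polynomial time.

**Proof.** Put $D=4d+20$. Let $\mathbb F$ have characteristic two and size $q$, where $c_1D^3\le q<2c_1D^3$. Let $\widetilde G(y,z)$ be the multilinear extension of $G$ to $\mathbb F^{d+10}\times\mathbb F^d$.

The positions are the bits of $d+2$ tables $W,S_0,\dots,S_d:\mathbb F^{d+10}\times\mathbb F^d\to\mathbb F$, written in a basis of $\mathbb F$ which contains $1$. Position $p^*$ is the coefficient of $1$ in $W(0,0)$. Write $z^{i,0}$ and $z^{i,1}$ for $z$ with its $i$-th coordinate replaced by $0$ and $1$. Consider the following identities, where $1\le i\le d$:

$$\begin{aligned}
W(y,z)&=W(0,y_0)\big|_{y_0=z},\\
W(y,z)&=(1+z_i)W(y,z^{i,0})+z_iW(y,z^{i,1}),\\
S_0(y,z)&=\widetilde G(y,z)W(y,z),\\
S_i(y,z)&=S_{i-1}(y,z^{i,0})+S_{i-1}(y,z^{i,1}).
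\end{aligned}\tag{2}$$

If polynomials satisfy Eq. (2), then $W$ does not depend on $y$ and is the multilinear extension of some $\xi:\{0,1\}^d\to\mathbb F$. Also, $S_d(y,0)=(G\xi)(y)$ for binary $y$. If $\xi=0$, all the polynomials vanish.

**Procedure** CHECK($p$)

Input: The tables and a position $p$.
Output: Accept if all checks pass, and reject otherwise.

Step 1. For each table, check that it has degree at most $D$ on a random line.

Step 2. Check Eq. (2) at a uniform point. Check $S_d(y,0)=0$ at a uniform binary $y$.

Step 3. For each entry read in Step 2, and for the entry containing $p$, check that its table has degree at most $D$ on a line through that entry in a uniform direction.

For fixed random choices, the checks are homogeneous $\mathbb F_2$-linear conditions on $O(dq\log q)$ bits. To sample $\mathcal E_p$, make these choices and take a uniform element $e$ of the span of the conditions. Then $\langle w,e\rangle=0$ if the procedure accepts $w$, and $\langle w,e\rangle$ is a uniform bit otherwise.

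In case (Y), let $W$ extend $\xi$ and define the other tables by Eq. (2). All degrees are at most $D$, so only the check $S_d(y,0)=0$ can fail. This proves (i).

In case (N), let $w(p)=1$ and $\delta=\min(\delta_0,0.01)$. We claim that the procedure rejects with probability at least $\delta$. By Fact 2, either Step 1 does so, or each table is within relative distance $0.02$ of a polynomial of degree at most $D$. Assume the latter, and call an entry *wrong* if it differs from the value of its polynomial.

A line through a wrong entry passes only if at least $q-1-D\ge(q-1)/2$ of its other parameter values give wrong entries. Each of these points is uniform, so the line passes with probability at most $0.04$. The claim follows if the entry containing $p$ is wrong.

Otherwise the polynomials are not all zero. Either they violate an identity of degree at most $2D$, or they encode some $\xi\ne0$. By the Schwartz–Zippel lemma or by (N), they fail Step 2 with probability at least $1/4$. In that event the tables fail too, or a wrong entry is read. Thus the rejection probability is at least $0.96/4>\delta$.

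A sufficiently large $c_0$ now gives (ii) and the size bounds. The distributions are computed by enumerating the polylogarithmically many random bits. ☐

Let $X$ be the set of vectors of $\mathbb F_2^P$ of weight at most $Q$. A function $\beta:\mathbb F_2^P\to\mathbb F_2$ *passes* a triple $(v,v',e)$ if it is linear on the span of the triple and $\beta(e)=0$.

**Lemma 4.** For each $u\in X$, there is a distribution $\mathcal T_u$ on triples $(v,v',e)\in X^3$, in which $e$ is either zero or drawn from a mixture of the $\mathcal E_p$. In case (N), every function $\beta$ with $\beta(u)=1$ fails a triple from $\mathcal T_u$ with probability at least $1/(2Q^3)$.

**Proof.** For $u=0$, use $(0,0,0)$. Otherwise choose $p$ uniformly in the support of $u$, draw $e\sim\mathcal E_p$, and let $u'$ be $u$ or $e$ with equal probabilities. If $u'=0$, set $v=v'=0$. If not, choose $p'$ uniformly in its support. Let $v$ be the part of $u'$ preceding $p'$ in a fixed order of $P$, and let $v'$ be the unit vector at $p'$.

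If $\beta(0)=1$, every triple fails, so assume $\beta(0)=0$. Let $w(p)$ be the value of $\beta$ on the unit vector at $p$. Whenever $\beta(u')\ne\langle w,u'\rangle$, some choice of $p'$ gives $\beta(v+v')\ne\beta(v)+\beta(v')$.

If $\langle w,u\rangle=0$, the failure probability is therefore at least $1/(2Q)$. Otherwise $w(p)=1$ for some $p$ in the support of $u$, and Lemma 3 gives $\langle w,e\rangle=1$ with probability at least $Q^{-2}$. For such an $e$, either $\beta(e)=1$ or $\beta(e)\ne\langle w,e\rangle$. In both cases the conditional failure probability is at least $1/(2Q)$. ☐

### 3.3. Stationary Frames

Let $u^*$ be the unit vector at $p^*$. A *frame* is a tuple $C=(u_1,\dots,u_L)\in X^L$ with $u_L=u^*$. Write $V(C)$ for its span, and put $e(C)=u_{L-1}$.

We define a Markov chain on frames. From $C$, choose independent uniform indices $i_0,i_1,\dots,i_k\in\{1,\dots,L\}$, draw $(v,v',e)\sim\mathcal T_{u_{i_0}}$, and move to
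$$C'=(u_{i_1},\dots,u_{i_k},v,v',e,u^*).$$
Let $\mathcal D$ be any stationary distribution. There are at most $2^{LQ^2}$ frames, so linear programming finds one in quasi-polynomial time. In case (Y), stationarity implies that the vector $w$ of Lemma 3 satisfies

$$\Pr_{C\sim\mathcal D}[\langle w,e(C)\rangle=1]\le1/\nu.\tag{3}$$

An *advice vector* of $C$ is $\theta u_i$, for a uniform index $i$ and an independent uniform bit $\theta$. For $0\le s\le k$, consider the following experiment.

- Draw $C\sim\mathcal D$. Given $C$, independently draw advice vectors $h=(h_1,\dots,h_s)$ and a uniform $z\in V(C)$.
- The first prover sees $(C,h)$, and answers a linear map $a:V(C)\to\mathbb F_2$ with $a(e(C))=0$.
- The second prover sees $(h,z)$, and answers a bit $\beta(h,z)$.

The provers *agree* if $a(z)=\beta(h,z)$.

**Lemma 5.** In case (N), all strategies satisfy
$$\Pr[a\ne0]\le O(Q^3)\Pr[\text{the provers disagree}].$$

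**Proof.** It suffices to treat deterministic strategies. Let $\delta$ be the probability of disagreement. Call $(C,h)$ *bad* if $\beta(h,\cdot)$ differs from $a$ somewhere on $V(C)$. This has probability at most $2^L\delta$.

Make one step of the chain from $C$ to $C'$, using the indices of the advice as $i_1,\dots,i_s$. By stationarity, $C'\sim\mathcal D$, and $C'$ is independent of the advice bits. Hence $(C',h)$ is distributed as $(C,h)$ conditioned on the advice indices being $1,\dots,s$. It is thus bad with probability at most $L^s2^L\delta$.

Suppose that $a\ne0$ and $(C,h)$ is not bad. Then $\beta(h,u_i)=1$ for some $i$, and $i_0=i$ with probability $1/L$. By Lemma 4, $\beta(h,\cdot)$ fails the new triple with probability at least $1/(2LQ^3)$, and then $(C',h)$ is bad. Therefore
$$\Pr[a\ne0]\le2^L\delta+2LQ^3\cdot L^s2^L\delta.\qquad☐$$

**Lemma 6.** Assume (N), and let $0<\gamma\le1$. Play $N$ independent copies of the experiment in parallel. For any strategies, the probability that the provers agree in all copies, while the first answer is nonzero in at least $\gamma N$ copies, is at most
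$$2\exp\big(-(\gamma/Q)^{20}N\big).$$

**Proof.** Put $B=\lceil(Q/\gamma)^2\rceil$. The *block game* consists of $B$ copies. It is won if the provers agree in all of them and some first answer is nonzero.

Apply Lemma 5 to each copy, with the other questions fixed. Summing gives $\Pr[\text{win}]\le O(BQ^3)\Pr[\text{lose}]$, so the value of the block game is at most $1-\Omega(1/(BQ^3))$. Its answers have $O(B)$ bits. By Fact 3, $r$ block games are all won with probability at most $\exp(-\Omega(rB^{-4}Q^{-9}))$.

Let $E$ be the event in the statement. Choose $r=\lfloor\gamma N/(2B)\rfloor$ disjoint random blocks by drawing copies without replacement. For any outcome in $E$, each draw has a nonzero answer with conditional probability at least $\gamma/2$. Thus all blocks are won with probability at least $\Pr[E](1-\exp(-\gamma B/2))^r$.

The choice of blocks and the questions outside them can be treated as shared randomness. Consequently,
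$$\Pr[E]\le\exp\Big(2r\exp(-\gamma B/2)-\Omega(rB^{-4}Q^{-9})\Big).$$
We have $B^{-4}Q^{-9}=\Omega(\gamma^8Q^{-17})$, whereas $\exp(-\gamma B/2)\le\exp(-Q/\gamma)$. The first term is therefore negligible for large $Q$, uniformly in $\gamma$. Since $r\ge\gamma^3N/(4Q^2)-1$, we obtain $\Pr[E]\le2\exp(-\Omega(\gamma^{11}Q^{-19}N))$, which implies the bound. ☐

## 4. The Testing Algorithm

Let $K$ and $t$ be positive integers. Introduce one player for each $K$-tuple $y=(y_1,\dots,y_K)$ of vectors of $\mathbb F_2^P$ of weight at most $LQ$. There are at most $2^{LQ^2K}$ players. We regard a reversing vector as a function $x(y)$, extended by zero to all other tuples.

Given frames $C_1,\dots,C_K$, put $V=V(C_1)\times\dots\times V(C_K)$. Every element of $V$ is a player. For $\eta,\theta\in\mathbb F_2^K$, write $\eta e=(\eta_ie(C_i))_i$ and $\theta u^*=(\theta_iu^*)_i$. Both lie in $V$.

**Algorithm 1** ARRAY-TEST

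Input: A reversing vector $x$.
Output: Accept or reject.

1. Draw $C_1,\dots,C_K$ independently from $\mathcal D$.
2. Draw independent uniform $y^{l,j}\in V$ for $1\le l\le k$ and $1\le j\le t$.
3. For each $\mathbf j=(j_1,\dots,j_k)\in\{1,\dots,t\}^k$, draw fresh uniform $\eta,\theta\in\mathbb F_2^K$, and record the bit
$$Y_{\mathbf j}=x\big(y^{1,j_1}+\dots+y^{k,j_k}+\eta e+\theta u^*\big)+\textstyle\sum_i\theta_i.$$
4. Accept if there are bits $\sigma_{l,j}$ with $Y_{\mathbf j}=\sum_l\sigma_{l,j_l}$ for all $\mathbf j$. Otherwise reject.

The algorithm reads $t^k$ bits and accepts at most $2^{kt}$ arrays. For its analysis, define
$$\varphi(y)=\mathbb E_\theta(-1)^{x(y+\theta u^*)+\sum_i\theta_i},\qquad g(y)=\mathbb E_\eta\,\varphi(y+\eta e)\quad(y\in V).$$
The function $g$ depends on the frames, but $\varphi$ does not.

The characters of $V$ are $\chi_a(y)=(-1)^{\sum_ia_i(y_i)}$, where each $a_i$ is a linear map $V(C_i)\to\mathbb F_2$. Let $|a|$ be the number of nonzero $a_i$. For $F:V\to[-1,1]$, write
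$$\widehat F(a)=\mathbb E_yF(y)\chi_a(y),\qquad \partial_hF(y)=F(y)F(y+h).$$
The Gowers norm of order $k$ is defined by
$$\|g\|_k^{2^k}=\mathbb E_{y,h_1,\dots,h_k\in V}\ \partial_{h_1}\cdots\partial_{h_k}g(y).$$

Let $\mu$ be the distribution on $V$ whose coordinates are independent advice vectors. For a single frame, $\mathbb E(-1)^{a_i(\theta u_j)}$ is the fraction of its entries on which $a_i$ vanishes. Hence $\widehat\mu(a):=\mathbb E_{h\sim\mu}\chi_a(h)$ satisfies

$$0\le\widehat\mu(a)\le\exp(-|a|/L).\tag{4}$$

In particular, every real function $H$ on $V$ satisfies

$$\mathbb E_{h\sim\mu}\mathbb E_y\,\partial_hH(y)=\sum_a\widehat H(a)^2\widehat\mu(a)\ \ge\ \widehat H(0)^2=\mathbb E_{h\in V}\mathbb E_y\,\partial_hH(y).\tag{5}$$

Below, $F_s=\partial_{h_1}\cdots\partial_{h_s}g$ with independent $h_1,\dots,h_s\sim\mu$, and $F_0=g$. An expectation without subscripts includes the choice of the frames.

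**Lemma 7.** In case (N), for every $x$, $0\le s\le k$ and $0<\gamma\le1$,
$$\mathbb E\sum_{|a|\ge\gamma K}\widehat F_s(a)^4\le3\exp\big(-(\gamma/Q)^{21}K\big).$$

**Proof.** For $T\subseteq\{1,\dots,s\}$, put $h_T=\sum_{l\in T}h_l$. With independent uniform $\eta^T\in\mathbb F_2^K$, we have

$$\widehat F_s(a)=\mathbb E_{y,(\eta^T)}\Big[\chi_a(y)\prod_T\varphi(y+h_T+\eta^Te)\Big].\tag{6}$$

In coordinate $i$, the pair $(y_i,(\eta_i^T)_T)$ is uniform on a set of size at most $1/\kappa$, where $\kappa=2^{-L-2^k}$. This uniform distribution dominates $\kappa$ times any distribution on the same set. We may therefore generate the pair as follows.

- With probability $\kappa$, put $i$ into a set $Z$. Draw a uniform $z_i\in V(C_i)$ and a uniform bit $\sigma_i$. Set $y_i=\sigma_iz_i$ and all $\eta_i^T=0$.
- Otherwise, draw the pair from the residual distribution, which depends only on $C_i$.

The set $Z$ is independent of the frames and the advice. Let $\mathcal R$ consist of $Z$ together with the frames, advice and pairs outside $Z$. Given $\mathcal R$, the frames, advice and vectors $z_i$ in $Z$ form independent copies of the experiment of Section 3.3.

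Regard the product in Eq. (6) as a function $\psi:\mathbb F_2^Z\to[-1,1]$ of $\sigma$. No $e(C_i)$ with $i\in Z$ occurs in it. Thus $\psi$ is determined by $\mathcal R$ and the questions to the second prover. Write $a(z)=(a_i(z_i))_{i\in Z}$. Averaging over $\sigma$ first in Eq. (6) gives $\pm\widehat\psi(a(z))$, and so

$$\widehat F_s(a)^2\le\mathbb E\big[\widehat\psi(a(z))^2\ \big|\ \text{frames and advice}\big].\tag{7}$$

Give $\mathcal R$ to both provers. The first can compute $F_s$. It chooses $a$ with probability $\widehat F_s(a)^2$ and answers $(a_i)_{i\in Z}$. This is legal, because $F_s$ is invariant under adding $e(C_i)$ in coordinate $i$, which forces $a_i(e(C_i))=0$. The second prover answers $\beta\in\mathbb F_2^Z$ with probability $\widehat\psi(\beta)^2$. By Parseval's identity both total probabilities are at most one, and we assign the remainder to zero. By Eq. (7),
$$\mathbb E\sum_{|a|\ge\gamma K}\widehat F_s(a)^4\le\Pr\big[\,|a|\ge\gamma K\text{ and }\beta=a(z)\big].$$

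The vector $a$ is independent of $Z$. Given $|a|\ge\gamma K$, the Chernoff bound shows that $Z$ contains at least $\kappa\gamma K/2$ nonzero coordinates of $a$, except with probability $\exp(-\kappa\gamma K/8)$. For each $\mathcal R$ with $|Z|\ge\kappa\gamma K/2$, apply Lemma 6 with $N=|Z|$ and fraction $\kappa\gamma/2$. The probability above is then at most
$$\exp(-\kappa\gamma K/8)+2\exp\Big(-\Big(\frac{\kappa\gamma}{2Q}\Big)^{20}\frac{\kappa\gamma K}{2}\Big).$$
Since $\kappa$ is a constant and $Q$ is large, the lemma follows. ☐

**Lemma 8.** There is a positive integer $A$, depending only on $k$, such that in case (N), for every $x$ and every $K\ge Q^A$,
$$\mathbb E\|g\|_k\le2^{-K/Q^A}.$$

**Proof.** Put
$$M_s=\mathbb E\,\widehat F_s(0)^2,\qquad N_s=\mathbb E\sum_a\widehat F_s(a)^4.$$
In the definition of the Gowers norm, replace $k-2$ uniform directions by directions from $\mu$, one at a time. By Eq. (5), the value does not decrease. The two remaining uniform directions give the sum of fourth powers of the Fourier coefficients. Hence

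$$\mathbb E\|g\|_k^{2^k}\le N_{k-2}.\tag{8}$$

Adding $u^*$ in any one coordinate changes the sign of $g$. Thus $\widehat g(a)\ne0$ implies $|a|=K$, and Lemma 7 gives $N_0\le3\exp(-K/Q^{21})$.

Let $s\ge1$ and $0<\gamma\le1/Q$. The number of $a$ with $|a|<\gamma K$ is at most
$$(3\cdot2^L/\gamma)^{\gamma K}\le\exp(\sqrt\gamma K).$$
We derive two recurrences.

First, $\widehat F_s(0)=\sum_a\widehat F_{s-1}(a)^2\chi_a(h_s)$, and therefore
$$M_s=\mathbb E\sum_{a'}\widehat\mu(a')\sum_a\widehat F_{s-1}(a)^2\,\widehat F_{s-1}(a+a')^2.$$
For $|a'|\ge\gamma K$, use Eq. (4) and Parseval's identity. For each other $a'$, apply the Cauchy–Schwarz inequality to the inner sum. This gives

$$M_s\le\exp(-\gamma K/L)+\exp(\sqrt\gamma K)\,N_{s-1}.\tag{9}$$

Second, fix the frames and $h_1,\dots,h_{s-1}$. For every $a$,
$$\mathbb E_{h_s}\widehat F_s(a)^2=\mathbb E_{z\in V}\Big[\chi_a(z)\ \mathbb E_{h_s,y}\,\partial_{h_s}(\partial_zF_{s-1})(y)\Big].$$
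The inner expectation is nonnegative by Eq. (5), so this expression is largest at $a=0$. Use this fact and $\widehat F_s(a)^4\le\widehat F_s(a)^2$ when $|a|<\gamma K$, and use Lemma 7 otherwise. We obtain

$$N_s\le3\exp\big(-(\gamma/Q)^{21}K\big)+\exp(\sqrt\gamma K)\,M_s.\tag{10}$$

Suppose that $N_{s-1}=O(\exp(-\alpha K))$ with $0<\alpha\le Q^{-21}$. Eq. (9) with $\gamma=\alpha^2/4$ gives $M_s=O(\exp(-\alpha^3K))$. Eq. (10) with $\gamma=\alpha^6/4$ then gives $N_s=O(\exp(-\alpha^{147}K))$. By induction,
$$N_{k-2}=O\big(\exp(-K/Q^{A-1})\big),\qquad A=21\cdot147^{k-2}+1.$$
Eq. (8) and Jensen's inequality complete the proof, since the extra factor $Q$ absorbs the implied constant and the exponent $2^{-k}$. ☐

**Theorem 2.** Let $K=Q^At^k$. In case (Y), some reversing vector is accepted by algorithm ARRAY-TEST with probability at least $1-K/\nu$. In case (N), every reversing vector is accepted with probability at most $2^{kt+1-t^k}$.

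**Proof.** In case (Y), take $x(y)=\sum_i\langle w,y_i\rangle$ for every player $y$, with $w$ from Lemma 3. By Eq. (3), all $\langle w,e(C_i)\rangle$ vanish with probability at least $1-K/\nu$. Since $\langle w,u^*\rangle=1$, we then have $Y_{\mathbf j}=\sum_lx(y^{l,j_l})$, and the test accepts.

In case (N), fix the frames. Given all $y^{l,j}$, the recorded bits are independent, and $(-1)^{Y_{\mathbf j}}$ has mean $g(\sum_ly^{l,j_l})$. Let $S$ be a nonempty set of array indices, and pick $\mathbf j\in S$. Fix all vectors except $y^{1,j_1},\dots,y^{k,j_k}$. The mean belonging to any other index of $S$ omits at least one of these $k$ variables. Applying the Cauchy–Schwarz inequality once for each variable removes these bounded factors, and yields
$$\Big|\mathbb E\Big[\prod_{\mathbf j'\in S}(-1)^{Y_{\mathbf j'}}\ \Big|\ \text{frames}\Big]\Big|\le\|g\|_k.$$

Expand the indicator of a prescribed array into characters. By Lemma 8, the array occurs with probability at most
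$$2^{-t^k}+\mathbb E\|g\|_k\le2^{1-t^k}.$$
At most $2^{kt}$ arrays are accepted. ☐

## 5. Concluding Remarks

In this paper, we showed under Eq. (1) that problem CIC cannot be approximated within $m/2^{(\log m)^{1/2+\varepsilon}}$ in polynomial time, for any fixed $\lambda$ and $0<\varepsilon<1/2$. The bound holds on plain instances, so the conflicts among items already cause it without any help from the budget. It also holds for maximum clique. The item degrees in our instances grow with $m$.

In the other direction, the partitioning idea of Halldórsson (2000) gives the factor $O(m/\log m)$ for every instance. Split the items into groups of about $\log m$, solve each group by enumerating the three states of each item as in Karuno and Tanaka (2017), and keep the best vector.

We do not prove that the exponent $1/2$ is optimal. Closing the remaining gap and derandomizing the reduction are left for future research.

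## Appendix: A Proof of Theorem 1

Construct $G$ by Lemma 2 and compute $\mathcal D$. With $A$ from Lemma 8, set
$$t=Q^{A+3},\qquad K=Q^At^k,\qquad r=t^{k-1},$$
$$M=2^{rt^k},\qquad m=2^{kt^k}M,\qquad \Lambda=2^{LQ^2K}.$$
The test has at most $\Lambda$ players. We have $\log m\ge t^{2k-1}$, and the choice of $k$ gives $(2k-1)(1/2+\varepsilon)\ge k+1$. Hence

$$\log(2\Lambda)=LQ^{A+2}t^k+1\le t^{k+1}\le(\log m)^{1/2+\varepsilon}.\tag{11}$$

A *batch* consists of the random choices for $r$ independent runs of algorithm ARRAY-TEST. It accepts $x$ if all its runs do. Sample $M$ independent batches.

A batch has at most $2^{ktr}=2^{kt^k}$ accepting sequences of arrays. Each sequence prescribes the values of the players read by the batch. Discard a sequence if it prescribes two different values for one player. Otherwise, create an item with these values as its blue basic semi-solution. Its degree is at most $rt^k\le\log m$. Exactly one item of a batch is completely blue-signaled if the batch accepts $x$, and none is otherwise.

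To reach exactly $m$ items, add items given by distinct full assignments to $\log m$ fresh players. At most one of these is completely blue-signaled under any $x$. Delete the players who signal no item, and make the instance plain.

By Eq. (11), the number of players is at most $\Lambda+\log m\le2\Lambda\le\Gamma(m)$. Since $\log m$ and $\log\Lambda$ are polylogarithmic in $\nu$, the construction takes quasi-polynomial time. Within this time, the rational distributions can be sampled with total statistical error $o(1)$.

Suppose that (Y) holds. The vector of Theorem 2 is rejected by a batch with probability at most $rK/\nu=o(1)$. By Markov's inequality, at least $M/2$ batches accept it with probability $1-o(1)$. Lemma 1 and Eq. (11) then give, for every $\lambda$,
$$f^*\ge M/4=m/2^{kt^k+2}\ge m/\Gamma(m).$$

Suppose that (N) holds. By Theorem 2, the expected number of batches which accept a fixed $x$ is at most
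$$M\cdot2^{r(kt+1-t^k)}=2^{r(kt+1)}\le2^{(k+1)t^k}\le\Lambda/3.$$
The Chernoff bound shows that $2\Lambda$ or more batches accept $x$ with probability at most $2^{-2\Lambda}$. The players of the test have at most $2^\Lambda$ reversing vectors. Thus, with probability at least $1-2^{-\Lambda}$, every $x$ is accepted by fewer than $2\Lambda$ batches. Including the added items, we have $\max_xf_B(x)\le2\Lambda$. Lemma 1 and Eq. (11) give $f^*\le\Gamma(m)$ for every $\lambda$.

Together with the probabilities in Lemma 2, these two bounds prove (i) and (ii). ☐
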